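# Necessary and Sufficient Data for Event-triggered Control of Controllable Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which noisy off-line datasets allow an unknown continuous-time linear plant to be controlled over a network with a linear disturbance gain and a global minimum inter-event time. The controller is any deterministic causal mechanism that measures the state and transmits input values to a zero-order hold, so it may keep learning on-line. It must bound the state and the input of every controllable plant consistent with the data (we assume there is one), with a gain that may depend on the plant. With exact on-line measurements, such a controller exists if and only if a data-based linear matrix inequality in one scalar is feasible. With noisy on-line measurements, it exists if and only if the state samples span the state space, whatever the noise level and the recorded input. In both cases, the minimum inter-event time and the exponential decay rate can then be prescribed arbitrarily. Without data, no such controller exists. For each uncontrollable consistent plant, we also find the supremum of the decay rates that such a controller can guarantee.

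## I. Introduction

An event-triggered controller uses the network only when a condition on the measured signals calls for it [2], [3]. Two guarantees are expected of it when disturbances are present. One is input-to-state stability (ISS). The other is a positive lower bound on the time between transmissions. Combining them takes care even when the model is known [4].

De Persis, Postoyan and Tesi [1] obtained both guarantees for an unknown continuous-time linear plant from one batch of noisy data. Their conditions are a rank assumption on the input and state samples and the feasibility of a semidefinite program (SDP). The program becomes infeasible when the noise is large, and the inter-event time it certifies can be very short. Noise on the on-line measurements is left open [1, Remark 2]. The stated long-term aim is plug-and-play operation, in which a mechanism learns by itself how to control and when to transmit. Related designs for aperiodic sampling [5], nonlinear plants [6] and sparse feedback [7] also give sufficient conditions. This leaves a basic question: what must the data contain for the two guarantees to be attainable by *any* mechanism?

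Two lines of work bear on it. Data informativity provides exact conditions, but for a fixed linear feedback and without event-triggering [8]–[10]. In that setting, for noise-free discrete-time data, knowing that the plant is controllable does not help [11]. Adaptive control can stabilize with almost no prior information [12], but without a linear gain. Finite gains were obtained in [13]. They were also obtained in [14] for compact parameter sets, and in [15] for fully actuated plants with known bounds. For first-order discrete-time plants, the best gain grows with the size of the uncertainty [16], [17]. The plants consistent with a noisy dataset, however, can form an unbounded set. They can be arbitrarily close to losing stabilizability, and they can grow by an arbitrarily large factor between two transmissions.

We answer the question for deterministic controllers that must serve all controllable consistent plants, with plant-dependent gains. For exact on-line measurements, which is the setting of [1], the necessary and sufficient condition is a linear matrix inequality (LMI) in one scalar. For noisy on-line measurements, it is that the state samples have full rank. The recorded input appears in neither condition. When the relevant condition fails, even a practical ISS bound with linear gain is impossible. When it holds, *every* minimum inter-event time and *every* decay rate are attainable. For bounded disturbances and a nonzero first measurement, the long-run rate of transmissions spent on learning can also be made arbitrarily small. Thus plug-and-play control with these guarantees is impossible from no data, and possible from $n$ independent state samples with any known noise bound.

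The main technical step shows that all fast unstable modes can be cancelled with *uniformly bounded* feedback gains, at a sampling period that does not shrink with the speed of those modes. The result is one of existence. The closed-loop gain may be very large, and we do not estimate it.

Section II sets up the problem and Section III states the characterization. Section IV constructs the controller and Section V proves the converse results. Section VI concludes, and two proofs are deferred to the Appendix.

*Notation.* The Euclidean norm is $|\cdot|$, the induced norm is $\|\cdot\|$, and $|x|_P:=(x^\top Px)^{1/2}$. The Moore–Penrose inverse of $M$ is $M^\dagger$, and $e_i$ is the $i$-th coordinate vector. A plant $\theta=(A,B)$ is identified with the matrix $[A\ B]$, and its reachable subspace is $\mathcal R(\theta)$. Given $h>0$, its discretization is
$$F:=e^{Ah},\qquad G:=\int_0^h e^{As}B\,ds .$$
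Primes and hats on $\theta$ carry over to $A,B,F,G$.

## II. Framework

Consider
$$\dot x(t)=Ax(t)+Bu(t)+d(t),\qquad y(t)=x(t)+w(t), \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The signals $d$ and $w$ are measurable and locally bounded, and no bound on them is known on-line. Measurements are called *exact* if only $w\equiv0$ is admitted, and *noisy* if every $w$ is admitted.

As in [1], an off-line experiment provides matrices $U_0\in\mathbb R^{m\times T}$ and $X_0,X_1\in\mathbb R^{n\times T}$ of input, state and state-derivative samples. The matrix of off-line disturbance samples lies in
$$\mathcal D:=\{D\in\mathbb R^{n\times T}: DD^\top\preceq\Delta\Delta^\top\},$$
where $\Delta$ is known. The consistent plants form the closed convex set
$$\Sigma:=\{(A,B): X_1-AX_0-BU_0\in\mathcal D\},$$
which contains the true plant. We write $Z:=\begin{bmatrix}X_0\\U_0\end{bmatrix}$. Unlike [1], we do not require $Z$ to have full row rank.

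**Assumption 1.** $\Sigma$ contains a controllable pair. □

This holds, for instance, if the true plant is controllable or if $\Sigma$ has an interior point. It implies that controllable pairs are dense in $\Sigma$. Indeed, along a segment ending at a controllable pair, some maximal minor of the controllability matrix is a nonzero polynomial (cf. [11, Lemma 7]).

The controller is located with the sensors, and the network connects it to a zero-order hold. An *event-triggered controller with minimum inter-event time* $\tau>0$ is a deterministic causal map $y\mapsto u$ such that $u$ is constant on intervals $[t_k,t_{k+1})$, with $t_0=0$ and $t_{k+1}-t_k\ge\tau$. It may be nonlinear, have memory, and depend on $(U_0,X_0,X_1,\Delta)$.

For $\lambda\ge0$, let
$$\omega_\lambda(t):=e^{-\lambda t}|x(0)|+\sup_{0\le s\le t}e^{-\lambda(t-s)}\big(|d(s)|+|w(s)|\big).$$
For $\lambda>0$, a controller makes a plant *$\lambda$-ISS* if closed-loop solutions exist on $[0,\infty)$ and, for some $c$, all of them satisfy
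$$|x(t)|+|u(t)|\le c\,\omega_\lambda(t),\qquad t\ge0. \tag{2}$$
It makes the plant *affinely bounded* if, for some $c$ and $\nu$, the same holds with (2) replaced by
$$|x(t)|+|u(t)|\le c\,\omega_0(t)+\nu,\qquad t\ge0. \tag{3}$$

Estimate (2) implies the exponential ISS property of [1]. It also gives $x(t)\to0$ whenever $d$ and $w$ tend to zero. Estimate (3) is much weaker. The controllers of [1, Theorems 4 and 5] satisfy it for $w\equiv0$, including the bound on $u$, because their triggering rules bound the sampling error. We prove sufficiency for (2) and necessity for (3).

**Remark 1** (Global inter-event times). A closed-loop trajectory of one plant is a closed-loop trajectory of any other plant, under a suitable $d$. A minimum inter-event time that holds for one plant, uniformly in the initial state and the disturbances, therefore holds for all plants. This is why we treat $\tau$ as a property of the controller. □

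## III. Informative data

### A. Conditions on the dataset

The two conditions are
$$X_1(I-X_0^\dagger X_0)X_1^\top+\epsilon X_0X_0^\top\succ\Delta\Delta^\top\quad\text{for some }\epsilon>0, \tag{C1}$$
$$\operatorname{rank}X_0=n. \tag{C2}$$
Clearly (C2) implies (C1). The next lemma, proved in Appendix A, explains (C1): in every direction that the state samples miss, the data must show that the input acts.

**Lemma 1.** Condition (C1) holds if and only if $\operatorname{rank}[X_0\ B]=n$ for all $(A,B)\in\Sigma$. In that case there is $c_0$ such that, for each $(A,B)\in\Sigma$, some matrices $M,H,S_0,S_1$ of norm at most $c_0$ satisfy
$$I=M+BS_1,\qquad AM=H-BS_0. \tag{4}$$
Under (C2), one can take $S_1=0$. □

We call the data *informative* if (C1) holds, in the case of exact measurements, or if (C2) holds, in the case of noisy measurements.

### B. Main result

**Theorem 1.** Let Assumption 1 hold. For either measurement model, the following are equivalent.

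- (i) The data are informative.
- (ii) Some event-triggered controller, with some minimum inter-event time $\tau>0$, makes every controllable plant in $\Sigma$ affinely bounded.
- (iii) For all $\tau,\lambda>0$, some event-triggered controller with minimum inter-event time $\tau$ makes every controllable plant in $\Sigma$ $\lambda$-ISS.

In (ii) and (iii), the constants $c$ and $\nu$ may depend on the plant. □

That (iii) implies (ii) is immediate. Theorem 2 below shows that (i) implies (iii), and Section V-A shows that (ii) implies (i).

**Example 1.** Let $n=m=T=1$ and $\Delta=\delta>0$.

- For $(X_0,U_0,X_1)=(1,0,1)$, the data say nothing about $B$, and no linear gain stabilizes all controllable plants in $\Sigma$. Yet (C2) holds.
- For $(1,1,1)$, the data only bound $A+B$, so the consistent plants have arbitrarily fast unstable poles. Again (C2) holds, and any $\tau$ is attainable.
- For $(0,1,1)$, the data say nothing about $A$. Condition (C2) fails, while (C1) holds exactly when $\delta<1$. On-line measurement noise therefore changes the answer. □

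**Example 2.** The plant in [1, Example 2] is controllable and its data satisfy (C2). The programs of [1] are reported to be feasible up to a disturbance amplitude of about $0.5$, where the certified inter-event time is about $4\cdot10^{-4}$. Theorem 1 applies for every amplitude and every $\tau$. □

## IV. Learning from informative data

Throughout this section the data are informative and $\tau,\lambda>0$ are given. The controller alternates between event-triggered regulation and short experiments. The size of the experiments follows a running guess of the disturbance level, which is raised after each failure, as in [13], [15].

The difficulty is that a linear gain for one plant forbids inputs much larger than the signals already seen, whereas a weakly controllable plant needs such inputs. We therefore raise the amplitude gradually, using experiments that undo their own effect on the state. This works only if the amplitude grows faster than the state, so the fast modes must be removed first.

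### A. Cancelling the fast modes

Let $E_b(\theta)$ be the real spectral subspace of $A$ for the eigenvalues with real part at most $b$. A *$\kappa$-precompensator* for $\theta$ is a tuple $(h,K_1,K_2,K_3)$ with
$$h\in[\tau,2\tau],\qquad \|K_i\|\le\kappa,\qquad K_2B+K_3=0,$$
and with the following property. For some $b\in[0,\kappa]$, $A$ has no eigenvalue with real part in $(b,b+1)$, and $K:=K_1+K_2A$ satisfies
$$KE_b(\theta)=0,\qquad (F+GK)^n\,\mathbb R^n\subseteq E_b(\theta). \tag{5}$$
For noisy measurements we also require $K_2=0$ and $K_3=0$. The three gains will act on the state, its derivative and the previous input.

**Lemma 2.** There is $\kappa$ such that every $\theta\in\Sigma$ has a $\kappa$-precompensator. □

The proof is in Appendix B. If $Z$ has full row rank, one can simply take $h=\tau$, $K_i=0$ and $\kappa=(\|X_1\|+\|\Delta\|)\|Z^\dagger\|$.

We fix $\kappa$ and record two facts.

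- (F1) The characteristic polynomial $\chi(z)=z^n+\chi_1z^{n-1}+\dots+\chi_n$ of $F+GK$ has coefficients bounded independently of $\theta$. Indeed, by (5) its roots have modulus at most $e^{2\kappa\tau}$.
- (F2) If a sequence of plants and their precompensators converge, the limit is a precompensator of the limit plant. Indeed, along a subsequence $b$ converges, the spectral projectors onto $E_b$ converge because of the spectral gap, and (5) passes to the limit.

### B. Learning a triggering policy

For an estimate $\hat\theta$, consider the inequality
$$e^{2\lambda h}(\hat F+\hat GL)^\top P(\hat F+\hat GL)+L^\top L+I\preceq P \tag{6}$$
in the unknowns $h\in[\tau,2\tau]$, $L$ and $P\succ0$. Whenever it is solvable, fix a solution for which $p:=\|P\|$ is at most twice its infimum.

Sampling preserves the reachable subspace for all but countably many $h$ [18]. Hence (6) is solvable if all uncontrollable eigenvalues of $\hat\theta$ have real part less than $-\lambda$. If $(h,L,P)$ is a solution, then $(h,L,2P)$ is a solution for all nearby plants. So solvability is an open condition, and $p$ is locally bounded where it holds.

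Given a level $a\ge0$ and a measurement $y$, call an input value $u$ *acceptable* if
$$|u|\le a,\qquad e^{\lambda h}|\hat Fy+\hat Gu|_P\le\Big(1-\frac1{2p}\Big)a. \tag{7}$$
By (6), if $|y|_P\le a$ then $|y|\le a$ and $Ly$ is acceptable. The policy is to transmit only when the held input is no longer acceptable. This is a periodically checked [19] form of the decreasing Lyapunov threshold of [20], [21], also used in [1, Section V-C].

### C. The controller

Let $\varrho>0$ be a budget for the rate of transmissions spent on learning, and set
$$N:=1+m(2n+m+2),\qquad \mu:=\max\{2e^{2N\tau(\kappa+1)},\,e^{N\lambda/\varrho}\}.$$
The controller stores a level $a$, initially $0$, and an estimate $\hat\theta\in\Sigma$, initially arbitrary. It proceeds in steps $j=0,1,\dots$, which occupy intervals $[\sigma_j,\sigma_{j+1})$ with $\sigma_0=0$.

Step $0$ is a learning cycle. Step $j\ge1$ is a regulation step if
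$$\text{(6) is solvable for }\hat\theta\quad\text{and}\quad|y(\sigma_j)|_P\le a, \tag{8}$$
and it is a learning cycle otherwise.

*Regulation step.* Take $(h,L,P)$ from (6) and set $\sigma_{j+1}=\sigma_j+h$. Keep the held input if it is acceptable for $y(\sigma_j)$, and transmit $Ly(\sigma_j)$ otherwise. At the end of the step, replace $a$ by $e^{-\lambda h}a$.

*Learning cycle.*

1. Replace $a$ by $\max\{a,|y(\sigma_j)|\}$. Take a precompensator $(h,K_1,K_2,K_3)$ for $\hat\theta$, with polynomial $\chi$, and set $\sigma_{j+1}=\sigma_j+Nh$.

2. Form $v_1,\dots,v_{N-1}\in\mathbb R^m$ by concatenating, for $i=1,\dots,m$, the blocks
$$\underbrace{0,\dots,0}_{n+m+1},\ e_i,\ \chi_1e_i,\ \dots,\ \chi_ne_i .$$

3. Transmit $u_0=0$ at time $\sigma_j$. At $t=\sigma_j+kh$, for $k=1,\dots,N-1$, transmit
$$u_k=K_1y(t)+K_2\dot y(t)+K_3u_{k-1}+av_k. \tag{9}$$

4. At time $\sigma_{j+1}$, replace $a$ by $\mu a$. Replace $\hat\theta$ by a minimizer over $\theta'\in\Sigma$ of
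$$J(\theta'):=\min_{\xi\in\mathbb R^n}\int_{\sigma_j}^{\sigma_{j+1}}\Big|y(t)-\xi-\int_{\sigma_j}^t(A'y+B'u)\,ds\Big|^2dt .$$

The minimizer exists. The function $J$ is the squared norm of an affine function of $\theta'$, and $\Sigma$ is the sum of a compact set and a subspace, so its affine images are closed.

The term $\dot y$ in (9) is present only for exact measurements, and it is not needed under (C2). It denotes the componentwise upper limit of the left difference quotients of $y$. Thus $\dot y(t)$ differs from $Ax(t)+Bu_{k-1}$ by at most $\sqrt n\sup_{[t-h,t]}|d|$.

All transmissions are at least $\tau$ apart, and solutions exist on $[0,\infty)$.

### D. Stability guarantees

To cover uncontrollable plants as well, call $\theta'$ a *twin* of $\theta$ if $B'=B$ and $A'=A$ on $\mathcal R(\theta)$. Twins have the same reachable subspace and the same response to every input from rest. Let $\mathcal T(\theta)$ be the set of twins of $\theta$ in $\Sigma$, and define
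$$\alpha(\theta):=\sup\{\operatorname{Re}s:\ s\text{ is an uncontrollable eigenvalue of some }\theta'\in\mathcal T(\theta)\}.$$
If $\theta\in\Sigma$ is controllable, then $\mathcal T(\theta)=\{\theta\}$ and $\alpha(\theta)=-\infty$.

**Theorem 2.** Suppose the data are informative, and let $\tau,\lambda,\varrho>0$. The above controller has minimum inter-event time $\tau$. For every $\theta\in\Sigma$ with $\alpha(\theta)<-\lambda$, the following holds.

- (a) The closed loop is $\lambda$-ISS.
- (b) If $d,w$ are bounded and $y(0)\ne0$, the number of transmissions made in learning cycles during $[0,t]$ is at most $\varrho t+O(1)$.
- (c) If $\theta$ is controllable, $d\equiv w\equiv0$ and $x(0)\ne0$, the number of learning cycles is bounded independently of $x(0)$, and $\hat\theta=\theta$ after the first one. □

The proof uses three lemmas. Fix $\theta$ as in the theorem, and write $\mathcal R=\mathcal R(\theta)$ and $\mathcal T=\mathcal T(\theta)$. Constants denoted by $C$ may depend on $\theta$ and on the design parameters, but not on the solution or on the estimates it produces.

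The set $\mathcal T$ is compact. It is closed, the matrix $A'[X_0\ B]$ is bounded on it, and $[X_0\ B]$ has full row rank by Lemma 1. Since $\alpha(\theta)<-\lambda$, there is $\bar p$ such that (6) is solvable with $p\le\bar p$ on a neighborhood of $\mathcal T$.

Let $Q$ be the orthogonal projector onto $\mathcal R^\perp$, and set
$$\psi(t):=\sup_{0\le s\le t}e^{-\lambda(t-s)}\big(|d(s)|+|w(s)|+|Qx(s)|\big).$$
We have $\frac{d}{dt}Qx=QA(Qx)+Qd$, and the eigenvalues of $QA$ on $\mathcal R^\perp$ have real part less than $-\lambda$. Hence
$$\psi(t)\le C\omega_\lambda(t). \tag{10}$$
Both $e^{\lambda t}\psi(t)$ and $e^{\lambda t}\omega_\lambda(t)$ are nondecreasing.

Let $a_j$ be the level in force during step $j$, so that $|y(\sigma_j)|\le a_j$. Each step lasts at most $2N\tau$. In a regulation step, $|u|\le a_j$. In a learning cycle, the gains in (9) are bounded by $\kappa$ and the $v_k$ are bounded by (F1). Therefore, *however wrong the estimate is*,
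$$|x(t)|+|u(t)|\le C\big(a_j+\psi(t)\big)\ \text{ on }[\sigma_j,\sigma_{j+1}),\qquad a_{j+1}\le C\big(a_j+\psi(\sigma_{j+1})\big). \tag{11}$$
If step $j$ is a regulation step and $i<j$ is the latest learning cycle, then
$$a_j=\mu a_i\,e^{-\lambda(\sigma_j-\sigma_{i+1})}. \tag{12}$$

**Lemma 3.** For every $\eta>0$ there is $\varepsilon>0$ with the following property. If step $j$ is a learning cycle and $\psi(\sigma_{j+1})<\varepsilon a_j$, then the estimate it produces is within $\eta$ of $\mathcal T$. □

*Proof.* Suppose not, and take a sequence of cycles with $\psi(\sigma_{j+1})/a_j\to0$ whose new estimates $\hat\theta$ stay away from $\mathcal T$. Shift time so that $\sigma_j=0$, and divide all signals by $a_j$. This does not change the minimizers of $J$.

Along a subsequence, $h$, the $K_i$, $\chi$ and $x(0)$ converge. The signals then converge to a disturbance-free trajectory $(\bar x,\bar u)$ of $\theta$, whose samples satisfy
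$$\bar u_k=(K_1+K_2A)\bar x_k+(K_2B+K_3)\bar u_{k-1}+v_k,\qquad k\ge1 .$$
The quadratic functions $J$ converge coefficientwise to the function $\bar J$ of this trajectory. As $J(\hat\theta)\le J(\theta)$ and $\bar J(\theta)=0$, we have $J(\hat\theta)\to0$.

We claim that
$$\xi^\top\bar x+\zeta^\top\bar u=0\ \text{ a.e.}\quad\Longrightarrow\quad\zeta=0\ \text{ and }\ \xi\perp\mathcal R. \tag{13}$$
Since $\bar x$ is continuous, the premise forces $\zeta^\top\bar u_k$ to equal a constant $\gamma$ for all $k$. While $v_k=0$, the vector $(\bar x_k,\bar u_{k-1},1)$ obeys an autonomous linear recursion of dimension $n+m+1$. The number $\zeta^\top(\bar u_k-v_k)-\gamma$ is a linear function of this vector, and it vanishes at the $n+m+1$ leading indices of block $i$. By the Cayley–Hamilton theorem it also vanishes at the next index, where $v_k=e_i$. Thus $\zeta_i=0$ for each $i$.

It follows that $\xi^\top\bar x\equiv0$. Differentiation shows that $(A^\top\xi,B^\top\xi)$ also satisfies the premise. By induction, $\xi^\top A^kB=0$ for all $k\ge0$, which proves (13).

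Suppose the estimates are unbounded. Along a subsequence, $\hat\theta/\|\hat\theta\|$ tends to some $(A',B')\ne0$ with $A'X_0+B'U_0=0$. From $J(\hat\theta)/\|\hat\theta\|^2\to0$ we get $A'\bar x+B'\bar u=0$ a.e. By (13), $B'=0$ and $A'B=0$. Hence $A'[X_0\ B]=0$, so $A'=0$ by Lemma 1, a contradiction.

The estimates therefore have a limit point $\theta'\in\Sigma$, with $\bar J(\theta')=0$. This gives $(A'-A)\bar x+(B'-B)\bar u=0$ a.e. By (13), $\theta'\in\mathcal T$, again a contradiction. ■

**Lemma 4.** There is $\varepsilon>0$ such that, if step $j$ is a regulation step and $\psi(\sigma_{j+1})<\varepsilon a_j$, then step $j+1$ is a regulation step. □

*Proof.* Let $i<j$ be the latest learning cycle. By (12),
$$\psi(\sigma_{i+1})\le e^{\lambda(\sigma_{j+1}-\sigma_{i+1})}\psi(\sigma_{j+1})<e^{2\lambda\tau}\mu\varepsilon a_i .$$
Take $\eta$ small and then $\varepsilon$ small. By Lemma 3, $\hat\theta$ is within $\eta$ of some $\theta'\in\mathcal T$, and $p\le\bar p$.

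For a twin, $G'=G$ and $F-F'=(F-F')Q$. With $y=y(\sigma_j)$ and $u=u(\sigma_j)$, we thus have
$$y(\sigma_{j+1})-\hat Fy-\hat Gu=\big[y(\sigma_{j+1})-Fy-Gu\big]+(F-F')Qy+(F'-\hat F)y+(G'-\hat G)u .$$
The right-hand side has norm at most $C(\varepsilon+\eta)a_j$. Choose $\eta$ and $\varepsilon$ so that $e^{2\lambda\tau}\sqrt{\bar p}\,C(\varepsilon+\eta)\le1/(2\bar p)$. Since $u$ satisfies (7), we obtain $|y(\sigma_{j+1})|_P\le e^{-\lambda h}a_j$. This is the test (8) for step $j+1$. ■

**Lemma 5.** There are $\ell\ge2$ and $\varepsilon>0$ such that, if steps $j,\dots,j+\ell-1$ are learning cycles and $\psi(\sigma_{j+\ell})<\varepsilon a_j$, then step $j+\ell$ is a regulation step. □

*Proof.* Call a cycle *ideal* if $d=w=0$, its initial state $x$ lies in $\mathcal R$, and it uses a precompensator of some $\theta'\in\mathcal T$ with the corresponding $\chi$. Its level is arbitrary.

In an ideal cycle the state stays in $\mathcal R$, so it is also a trajectory of $\theta'$. Then (9) reads $u_k=Kx_k+av_k$ with $K=K_1+K_2A'$. Let $\Phi:=F'+G'K$. Block $i$ contributes $a\chi(\Phi)G'e_i=0$ to the state at its end. The final state is therefore
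$$x^+=\Phi^{N-1}F'x,$$
whatever the level.

Let $\mathcal R_b:=\mathcal R\cap E_b(\theta')$. This is a spectral subspace of $A|_{\mathcal R}$, so it does not depend on the twin. By (5), $x^+\in\mathcal R_b$, where $b$ is the threshold of the precompensator. There are two cases.

- If $x\in\mathcal R_b$, then $x^+=e^{ANh}x$.
- If $x\notin\mathcal R_b$, then $|x^+|\le C|x|$.

The spaces $\mathcal R_b$, $0\le b\le\kappa$, together with $\mathcal R$, form a chain of $A$-invariant subspaces. Along consecutive ideal cycles, the smallest member containing the state never grows, and it shrinks strictly in the second case. So the second case occurs at most $n$ times. Each run of cycles of the first kind acts as $e^{At}$ on $\mathcal R_\kappa$, with norm at most $Ce^{(\kappa+1)t}$.

By the choice of $\mu$, any $k$ consecutive ideal cycles thus multiply the norm of the state by at most $C_1(\mu/2)^k$, with $C_1$ independent of $k$. Fix $\ell\ge2$ with $\sqrt{\bar p}\,C_1<2^{\ell-1}$.

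Suppose no $\varepsilon$ works for this $\ell$. Take a sequence of counterexamples with $\psi(\sigma_{j+\ell})/a_j\to0$, scaled so that $a_{j+1}=1$. Levels grow by a factor of at least $\mu$ per cycle, so $\psi\to0$ uniformly on $[\sigma_j,\sigma_{j+\ell}]$. By Lemma 3, all $\ell$ new estimates approach $\mathcal T$. By (11), the levels are bounded.

Pass to a subsequence along which these levels and estimates, the precompensators and $x(\sigma_{j+1})$ converge. By (F2), cycles $j+1,\dots,j+\ell-1$ converge to ideal cycles, starting from a state in $\mathcal R$ of norm at most $1$. Far enough along the sequence, (6) is solvable for the last estimate with $p\le\bar p$, and
$$|y(\sigma_{j+\ell})|_P\le\sqrt{\bar p}\,C_1(\mu/2)^{\ell-1}+o(1)<\mu^{\ell-1}\le\mu a_{j+\ell-1}.$$
So (8) holds for step $j+\ell$, a contradiction. ■

*Proof of Theorem 2.* Let $\varepsilon$ serve in both Lemmas 4 and 5, and let step $j$ be a learning cycle. We claim that $a_i\le C\omega_\lambda(\sigma_j)$ for some $i$ with $j-\ell\le i\le j$.

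- If $j<\ell$, take $i=0$, since $a_0=|y(0)|\le\omega_\lambda(0)$.
- If $j\ge\ell$ and steps $j-\ell,\dots,j-1$ are all learning cycles, Lemma 5 gives $\varepsilon a_{j-\ell}\le\psi(\sigma_j)$.
- Otherwise, let $i$ be the last regulation step among them. It is followed by a learning cycle, so Lemma 4 gives $\varepsilon a_i\le\psi(\sigma_{i+1})$.

In each case the claim follows from (10) and $\sigma_j-\sigma_i\le2N\tau\ell$. Applying the second bound in (11) at most $\ell$ times yields
$$a_j\le C\omega_\lambda(\sigma_j). \tag{14}$$
By (12), this extends to regulation steps. The first bound in (11), together with (10), now gives (a).

For (b), the sequence $e^{\lambda\sigma_j}a_j$ is nondecreasing, and each learning cycle multiplies it by at least $\mu$. If $k$ cycles precede step $j$, then (14) gives
$$\mu^k|y(0)|\le Ce^{\lambda\sigma_j}\sup_t\omega_\lambda(t).$$
Hence $Nk\le N\lambda\sigma_j/\ln\mu+O(1)\le\varrho\sigma_j+O(1)$.

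In case (c), $\psi\equiv0$ and all levels are positive. By Lemma 3, every cycle returns $\theta$. By Lemma 5, a regulation step occurs after at most $\ell$ cycles. By Lemma 4, all later steps are regulation steps. ■

Under the rank assumption of [1], we also obtain an exact condition for a gain common to all consistent plants.

**Corollary 1.** Suppose $Z$ has full row rank, and let $\tau>0$. For either measurement model, the following are equivalent.

- (i) Every plant in $\Sigma$ is stabilizable.
- (ii) Some event-triggered controller with minimum inter-event time $\tau$ achieves (2) for all plants in $\Sigma$, with common constants $c$ and $\lambda>0$. □

*Proof.* Clearly (ii) implies (i). Assume (i). The set $\Sigma$ is compact, so by the Hautus test the uncontrollable eigenvalues of its members form a compact subset of the open left half-plane. For small $\lambda$, Theorem 2 therefore applies to every $\theta\in\Sigma$.

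Suppose (2) holds for $\theta$ with constant $c$, and let $\|\theta'-\theta\|\le1/(2c)$. A solution for $\theta'$ is a solution for $\theta$ with an additional disturbance of norm at most $(|x|+|u|)/(2c)$. Hence $S(t):=\sup_{s\le t}e^{\lambda s}(|x(s)|+|u(s)|)$ satisfies
$$S(t)\le ce^{\lambda t}\omega_\lambda(t)+S(t)/2 .$$
So (2) holds for $\theta'$ with constant $2c$. Compactness of $\Sigma$ completes the proof. ■

## V. Limits of learning

Both converse results read a trajectory of one plant as a disturbed trajectory of another. This is a standard device in lower bounds for adaptive control, see e.g. [16], [22].

For real $\beta$, let $\|f\|_\beta:=\sup_{t\ge0}e^{-\beta t}|f(t)|$. We use the following elementary fact. Suppose $M$ has no eigenvalue with real part $\beta$, and $\dot z=Mz+f$ with $\|z\|_\beta,\|f\|_\beta<\infty$. If $z(0)$ lies in the spectral subspace for the eigenvalues with real part greater than $\beta$, then
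$$\|z\|_\beta\le\gamma(M,\beta)\,\|f\|_\beta. \tag{15}$$
To see this, integrate the component in that subspace backward from $+\infty$, and the complementary spectral component forward from $0$. For $M=sI$ with $s$ real, one obtains $\gamma=1/|s-\beta|$.

### A. Non-informative data

*Proof that (ii) implies (i) in Theorem 1.* Take a controller as in (ii). Fix a controllable plant $\theta_0=(A_0,B_0)\in\Sigma$, with constants $c,\nu$ in (3). Suppose the data are not informative.

We choose a unit vector $q$ with $q^\top X_0=0$ and a plant $\theta'\in\Sigma$. For exact measurements, Lemma 1 lets us do so with $q^\top B'=0$. For noisy measurements, take $\theta'=\theta_0$.

Let $\beta\ge1$. The pair $(A'+2\beta qq^\top,B')$ belongs to $\Sigma$, so there is a controllable $\theta=(A,B)\in\Sigma$ within $1/\beta$ of it. Let $(x,u)$ be a closed-loop solution for $\theta$ with $d=w=0$ and $x(0)=rq$, where $r>0$. It is bounded by (ii), so $\|x\|_\beta$ and $\|u\|_\beta$ are finite. In this proof, constants $C$ are independent of $\beta$ and $r$.

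Write $\dot x=2\beta qq^\top x+f$, where $|f|\le C(|x|+|u|)$. By (15),
$$\beta\|q^\top x\|_\beta\le\|q^\top f\|_\beta,\qquad\beta\|(I-qq^\top)x\|_\beta\le\|f\|_\beta. \tag{16}$$
For large $\beta$, it follows that
$$r\le\|x\|_\beta\le\frac C\beta\|u\|_\beta. \tag{17}$$
We now show that, for either measurement model,
$$\|u\|_\beta\le C\big(\beta^{-1}+e^{-\beta\tau}\big)\|u\|_\beta+\nu. \tag{18}$$

*Noisy measurements.* Let $\dot x^0=A_0x^0+B_0u$ with $x^0(0)=0$. For large $\beta$, $\|x^0\|_\beta\le(C/\beta)\|u\|_\beta$. The pair $(x^0,u)$ is a closed-loop solution for $\theta_0$ with $d=0$ and $w=x-x^0$, since the measured signal is unchanged. By (3), $\|u\|_\beta\le c\|x-x^0\|_\beta+\nu$. With (17), this gives (18).

*Exact measurements.* The pair $(x,u)$ is a closed-loop solution for $\theta_0$ with
$$d=(A-A_0)x+(B-B_0)u .$$
Since $q^\top B'=0$, we have $|q^\top f|\le C|x|+|u|/\beta$. By (16) and (17),
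$$\|(A-A_0)x\|_\beta\le2\beta\|q^\top x\|_\beta+C\|x\|_\beta\le\frac C\beta\|u\|_\beta .$$
Fix a transmission time $t_k$ and redefine $d(t_k)=0$, which does not affect the solution. Every input value used on $[0,t_k)$ was transmitted by time $t_k-\tau$, so $|u|\le e^{\beta(t_k-\tau)}\|u\|_\beta$ there. Then (3) gives
$$e^{-\beta t_k}|u(t_k)|\le cr+C\big(\beta^{-1}+e^{-\beta\tau}\big)\|u\|_\beta+\nu .$$
The supremum of the left-hand side over $k$ is $\|u\|_\beta$. Bounding $r$ by (17) gives (18).

Finally, fix $\beta$ so large that (18) implies $\|u\|_\beta\le2\nu$. Then (17) bounds $r$, which was arbitrary. This contradiction completes the proof of Theorem 1. ■

**Corollary 2** (No plug-and-play without data). No deterministic event-triggered controller with a positive minimum inter-event time makes all controllable plants of given dimensions affinely bounded. If $n\ge2$ or the measurements are noisy, no deterministic causal controller does so, even with continuous communication. □

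*Proof.* Take $U_0,X_0,X_1$ equal to zero. Then $\Sigma$ contains all plants and (C1) fails, which gives the first claim.

The preceding proof used the hold and $\tau$ only for the term $(B-B_0)u$, in the exact case. If $n\ge2$, choose $\theta'=\theta_0$ controllable with $B_0$ of rank one, and $q^\top B_0=0$. Then $\|B-B_0\|\le1/\beta$, so $\|d\|_\beta\le(C/\beta)\|u\|_\beta$. By (3) and (17), $\|u\|_\beta\le(C/\beta)\|u\|_\beta+\nu$, and the same contradiction follows. ■

The second claim also excludes rules whose inter-event times depend on the disturbance, such as the mixed rule of [1, Theorem 4].

### B. Uncontrollable plants

The restriction $\alpha(\theta)<-\lambda$ in Theorem 2 is sharp, apart from the case of equality.

**Theorem 3.** Let Assumption 1 hold, let $\lambda>0$, and let $\theta\in\Sigma$ satisfy $\alpha(\theta)>-\lambda$. No deterministic causal controller makes both $\theta$ and all controllable plants in $\Sigma$ $\lambda$-ISS, even with exact measurements and continuous communication. □

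*Proof.* Suppose such a controller exists. Take $\theta'\in\mathcal T(\theta)$ with an uncontrollable eigenvalue $s$ such that $\operatorname{Re}s>-\lambda$. Let $Q$ be the orthogonal projector onto $\mathcal R(\theta)^\perp$, and let $M$ be the restriction of $QA'$ to that subspace. Then $s$ is an eigenvalue of $M$. Choose $\beta\in(-\lambda,\operatorname{Re}s)$ different from the real parts of the eigenvalues of $M$.

Let $\theta''\in\Sigma$ be controllable and within $\eta$ of $\theta'$. Consider a closed-loop solution for $\theta''$ with $d=w=0$, starting from a nonzero $x(0)$ in the spectral subspace of $M$ for real parts greater than $\beta$. Since $\theta''$ is $\lambda$-ISS, the number $S:=\|x\|_\beta+\|u\|_\beta$ is finite and positive.

Put $f:=(A''-A')x+(B''-B)u$, so that $\|f\|_\beta\le\eta S$. We have $\frac d{dt}Qx=MQx+Qf$. By (15),
$$|x(0)|\le\|Qx\|_\beta\le\gamma(M,\beta)\,\eta S .$$
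The same pair $(x,u)$ is a closed-loop solution for $\theta$ with $d=(A'-A)Qx+f$. Since $\beta>-\lambda$, estimate (2) for $\theta$ gives
$$S\le2c\big(|x(0)|+\|d\|_\beta\big)\le C\eta S,$$
with $C$ independent of $\eta$. For small $\eta$ this is impossible. ■

**Example 3.** Let $n=2$, $m=1$, $\theta=(-I,e_1)$, $Z=I_3$, $X_1=[-I\ \ e_1]$ and $\Delta=\delta I$ with $\delta>0$. Then $\Sigma$ is the ball of radius $\delta$ around $\theta$. The twins of $\theta$ differ from it only in the second column of $A$, so $\alpha(\theta)=\delta-1$.

For $\delta<1$, a controller that serves all controllable consistent plants at rate $\lambda$ can also serve $\theta$ if $\lambda<1-\delta$, and cannot if $\lambda>1-\delta$. For $\delta\ge1$, it cannot do so at any rate, although $\theta$ is stable in open loop. So "controllable" cannot be replaced by "stabilizable" in Theorem 1. □

## VI. Concluding remarks

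For controllable linear plants, we have characterized the datasets from which a deterministic event-triggered controller can achieve a linear, plant-dependent ISS gain with a global minimum inter-event time. The condition is (C1) for exact on-line measurements and (C2) for noisy ones. It does not depend on the required inter-event time or decay rate.

The gain in (2) is obtained by compactness, as is $\kappa$ when $Z$ is rank deficient, and quantitative bounds remain to be found. Learning cycles may recur indefinitely under persistent disturbances, at the small rate given by Theorem 2(b). The boundary case $\alpha(\theta)=-\lambda$, output feedback, and sensors that can only forward raw samples are not treated here.

## Appendix

### A. Proof of Lemma 1

Let $\Pi:=I-X_0^\dagger X_0$. By Finsler's lemma, (C1) is equivalent to
$$|\Pi X_1^\top q|>|\Delta^\top q|\qquad\text{for all }q\ne0\text{ with }q^\top X_0=0. \tag{19}$$

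Suppose (19) holds. For $D\in\mathcal D$ we have $|D^\top q|\le|\Delta^\top q|$, so $[X_0\ \ (X_1-D)\Pi]$ has full row rank. As $\mathcal D$ is compact, there are uniformly bounded $M_0,M_1$ with
$$X_0M_0+(X_1-D)\Pi M_1=I .$$
Under (C2), take $M_0=X_0^\dagger$ and $M_1=0$.

If $X_1-D=AX_0+BU_0$, then $(X_1-D)\Pi=BU_0\Pi$. So $\operatorname{rank}[X_0\ B]=n$, and (4) holds with
$$M=X_0M_0,\qquad H=(X_1-D)M_0,\qquad S_0=U_0M_0,\qquad S_1=U_0\Pi M_1 .$$

Conversely, let a unit vector $q$ with $q^\top X_0=0$ violate the inequality in (19). Put $D_*:=X_1(I-Z^\dagger Z)$. The residual $D$ of any consistent plant satisfies $D(I-Z^\dagger Z)=D_*$, so
$$\Theta:=\Delta\Delta^\top-D_*D_*^\top\succeq0 .$$
There is an orthogonal decomposition $\Pi X_1^\top q=D_*^\top q+g$ with $g\in\operatorname{im}Z^\top$. Hence $|g|^2\le q^\top\Theta q$.

Set $v:=\Theta q/(q^\top\Theta q)$ if $q^\top\Theta q>0$, and $v:=q$ otherwise. In both cases $q^\top v=1$ and $|g|^2vv^\top\preceq\Theta$. Since $D_*g=0$, the matrix $D:=D_*+vg^\top$ belongs to $\mathcal D$.

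The rows of $X_1-D$ lie in the row space of $Z$, so $X_1-D=A'X_0+B'U_0$ for some $A',B'$. Also, $q^\top(X_1-D)=q^\top X_1X_0^\dagger X_0$. Therefore
$$A:=(I-qq^\top)A'+qq^\top X_1X_0^\dagger,\qquad B:=(I-qq^\top)B'$$
satisfy $AX_0+BU_0=X_1-D$. This plant is in $\Sigma$, and $q^\top[X_0\ B]=0$. ■

### B. Proof of Lemma 2

Suppose that, for each integer $k$, some $\theta_k\in\Sigma$ has no $k$-precompensator. We construct, along a subsequence, $\kappa$-precompensators with $\kappa$ independent of $k$. This is a contradiction. We suppress the index $k$, and "bounded" means bounded for large $k$.

*Step 1: groups of eigenvalues and choice of $h$.* Label the eigenvalues of $A$ as $s_1,\dots,s_n$. Pass to a subsequence along which all $\operatorname{Re}s_i$ and all $\operatorname{Re}(s_i-s_l)$ converge in $[-\infty,\infty]$. Call $s_i$ *fast* if $\operatorname{Re}s_i\to+\infty$. The other eigenvalues have real parts at most some fixed $b\ge0$, and the fast ones eventually have real parts above $b+1$. If there are no fast eigenvalues, take $h=\tau$ and $K_i=0$.

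Otherwise, put two fast eigenvalues in the same group when their real parts differ by a bounded amount. Number the groups $g=1,2,\dots$ by increasing real part. Each group is closed under conjugation.

Let $c_n:=1/(6n^2)$. Choose $h\in[\tau,2\tau]$ such that
$$\operatorname{dist}(\vartheta h,2\pi\mathbb Z)\ge c_n\min\{1,|\vartheta|\tau\}\qquad\text{for all }\vartheta=\operatorname{Im}(s_i-s_l). \tag{20}$$
This is possible. If $|\vartheta|\tau\le1$, every $h$ works. If $|\vartheta|\tau>1$, the excluded values fill at most a fraction $5c_n$ of the interval, and there are at most $n^2$ values of $\vartheta$.

For each group, choose a real matrix $W_g$ of full row rank with $W_gA=A_gW_g$, where the $n_g\times n_g$ matrix $A_g$ has exactly the eigenvalues of that group. The stacked matrix $W$ has kernel $E_b(\theta)$. Put
$$B_g:=W_gB,\qquad F_g:=e^{A_gh},\qquad G_g:=W_gG=(F_g-I)A_g^{-1}B_g .$$
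Let $r_g$ be the spectral radius of $F_g$, and set $\tilde F_g:=F_g/r_g$ and $\tilde G_g:=G_g/r_g$. Then $r_g\to\infty$, and $r_{g-1}/r_g\to0$ for $g\ge2$.

*Step 2: use of the data.* Multiplying (4) by $W_g$ gives
$$W_g=A_g^{-1}W_gH+B_gS_1-A_g^{-1}B_gS_0 .$$
The spectral radius of $A_g^{-1}$ tends to zero and $H$ is bounded. We may therefore iterate this identity:
$$W_g=\sum_{j\ge0}A_g^{-j}\big(B_gS_1-A_g^{-1}B_gS_0\big)H^j .$$
For noisy measurements, where $S_1=0$, let $V_g:=W_g$. For exact measurements, let $V_g:=A_g^{-1}W_g$. In both cases, for a fixed $c_1\ge1$ and matrices $\Gamma_j$ with $\|\Gamma_j\|\le c_1^{j+1}$,
$$V_g=\sum_{j\ge0}A_g^{-j-1}B_g\Gamma_j=\sum_{j\ge0}f_j(A_g)\tilde G_g\Gamma_j,\qquad f_j(s):=\frac{r_g\,s^{-j}}{e^{sh}-1}. \tag{21}$$
Also, $A_g^{-1}B_g=f_0(A_g)\tilde G_g$.

*Step 3: uniform controllability of each group.* Along a subsequence, the eigenvalues $\zeta_i=e^{s_ih}/r_g$ of $\tilde F_g$ converge to nonzero limits. If two have the same limit, then $e^{(s_i-s_l)h}\to1$, and (20) gives $s_i-s_l\to0$.

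Surround the distinct limits by fixed disjoint closed discs, each of radius less than a quarter of the modulus of its center. For each disc, pick one index $i$ with $\zeta_i$ tending to its center. Using the principal logarithm, define on that disc
$$s(\zeta):=s_i+h^{-1}\operatorname{Log}(\zeta/\zeta_i).$$
For large $k$, we have $s(e^{zh}/r_g)=z$ for $z$ near every eigenvalue of $A_g$. The holomorphic functional calculus then gives
$$f_j(A_g)=\frac1{2\pi\mathrm i}\oint\frac{r_g\,s(\zeta)^{-j}}{r_g\zeta-1}\,(\zeta I-\tilde F_g)^{-1}\,d\zeta,$$
where the integral runs over the boundaries of the discs.

On the discs, $|s(\zeta)|\to\infty$ uniformly, so the scalar factor is at most $C(2c_1)^{-j}$ in modulus. By the Cayley–Hamilton theorem, the resolvent is a polynomial in $\tilde F_g$ of degree less than $n_g$, with coefficients bounded on the boundaries. Hence $f_j(A_g)$ is such a polynomial, with coefficients of modulus at most $C(2c_1)^{-j}$.

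Substituting in (21), both $V_g$ and $A_g^{-1}B_g$ equal
$$\mathcal C_g:=[\tilde G_g\ \ \tilde F_g\tilde G_g\ \cdots\ \tilde F_g^{\,n_g-1}\tilde G_g]$$
multiplied on the right by a bounded matrix. As $V_g$ has full row rank, so does $\mathcal C_g$.

Change coordinates by replacing $W_g$ with $(\mathcal C_g\mathcal C_g^\top)^{-1/2}W_g$. This preserves the bounded right factors and makes $\mathcal C_g\mathcal C_g^\top=I$. Now $V_g$, $A_g^{-1}B_g$ and $\tilde G_g$ are bounded. So is $\tilde F_g=(\tilde F_g\mathcal C_g)\mathcal C_g^\top$, again by Cayley–Hamilton. Along a subsequence, $(\tilde F_g,\tilde G_g)$ converges to a controllable pair whose first matrix is invertible.

*Step 4: a bounded deadbeat gain.* A sequence of real pairs converging to a controllable pair admits bounded real gains that make the closed-loop matrices nilpotent. Indeed, Heymann's lemma [23] provides a feedback and an input direction that make the limit pair controllable from one input. The same choice works nearby, where Ackermann's formula is continuous.

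This fact handles the first group. For the induction, let $(F_<,G_<)$ collect the groups before $g$, with state $z_<$. Suppose a bounded gain $K_<$ makes $\Lambda:=F_<+G_<K_<$ nilpotent. Then $\|\Lambda\|+\|G_<\|=O(r_{g-1})$. The matrix
$$Y:=\sum_{j=0}^{n-1}\tilde F_g^{-j-1}\tilde G_gK_<(\Lambda/r_g)^j$$
is bounded and satisfies $F_gY-Y\Lambda=G_gK_<$.

Let $z_g$ be the state of group $g$. With $u=K_<z_<+v$ and $z:=z_g+Yz_<$, the sampled dynamics become
$$z_<^+=\Lambda z_<+G_<v,\qquad z^+=r_g\big[\tilde F_gz+(\tilde G_g+YG_</r_g)v\big].$$
Since $YG_</r_g\to0$, the pair in brackets converges to a controllable pair. A bounded feedback $v=K'z$ therefore makes the $z$-dynamics nilpotent. The whole system is then block triangular with nilpotent diagonal blocks, and its gain is bounded. By induction, a bounded gain $K_{\rm f}$ makes the sampled dynamics of $Wx$ nilpotent.

*Step 5: conclusion.* The matrix $K:=K_{\rm f}W$ vanishes on $E_b(\theta)=\ker W$, and $W(F+GK)^n=0$. So (5) holds. Let $V$ stack the matrices $V_g$.

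For noisy measurements, take $K_1=K_{\rm f}V=K$, $K_2=0$ and $K_3=0$.

For exact measurements, take $K_1=0$, $K_2=K_{\rm f}V$ and $K_3=-K_{\rm f}VB$. Then $K_2A=K$ because $VA=W$. The gain $K_3$ is bounded because $V_gB=A_g^{-1}B_g$.

In both cases the gains and $b$ are bounded independently of $k$, which is the desired contradiction. ■
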